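# Data-Dependent Path Rank of Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many paths of a wide, randomly initialized ReLU network carry linearly independent features. With $L$ hidden layers of width $n$ and data on a $d$-dimensional manifold, this number has order $n^{\min(L,d)}$. We find the leading constant whenever $L>d$, and at every depth when the manifold is compact. For deep networks on $\mathbb R^d$ the answer is a birthday law: the fraction of all region-wise affine functions spanned by the paths converges to the probability that $d$ random hidden units lie on a common path.

## 1 Introduction

The output of a ReLU network is a sum over its paths. Each path contributes a product of weights times a *path feature*, which equals an input coordinate where the whole path is active and vanishes elsewhere. Neyshabur et al. (2016) used this decomposition to split the study of invariances between two matrices: the Jacobian of the weight products, and the covariance matrix of the path features. They computed the rank of the first. They showed that when the second has full rank, node-wise rescalings account for all infinitesimal invariances. They also conjectured that weights with independent path features exist, and become more plentiful in larger networks.

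In this paper we ask what the rank of the second matrix actually is. We call it the **path rank**. It is the dimension of the space spanned by the derivatives of the network with respect to its weights, of all orders. It therefore counts the degrees of freedom available to any Taylor expansion in the weights.

We compute the path rank to leading order for wide Gaussian networks, allowing skip connections, parallel branches and curved data (Section 3). For example, take a layered network on $\mathbb R^d$ with widths $n_1,\dots,n_L$ and $L>d$. It has about $(d+1)n_1\cdots n_L$ paths, and its path rank is

$$(1+o(1))\,(d+1)\sum_{l_1<\dots<l_d}n_{l_1}\cdots n_{l_d},$$

whatever the variances of the weights and biases. For normalized data and $L>d$, the exponent is the intrinsic dimension of the data and the constant is proportional to its volume. When $L\le d$, a hitting probability takes the place of the volume.

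The proof examines the points at which $d$ units switch simultaneously (Section 4). To leading order, in a deep network each such point contributes one independent product of gates if its units lie on a common path, and none otherwise. The same method shows that each order of Taylor expansion multiplies the degrees of freedom by about $n^2$, until they reach the order of the path rank (Section 5).

### Related Works

The closest work is that of Stock and Gribonval (2023). They define *activation spaces*, spanned by path activation vectors, use them to study identifiability, and analyze one hidden layer in detail. The Gram matrix of the path features is the neural path kernel of Lakshminarayanan and Singh (2020), and the path rank is the largest rank that this kernel attains on a sample. Verbockhaven (2026) treats the rank of the path Jacobian for general graphs. We know of no published determination of the path rank of a deep random network.

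First-order degrees of freedom have been studied as the *functional dimension* (Grigsby et al., 2022). Grillo and Montúfar (2026) show that the bound imposed by rescaling is attained whenever the input and hidden widths are at least two. Their result concerns first derivatives at well-chosen weights. Ours concerns all orders at typical weights.

Hanin and Rolnick (2019) bound the expected density of activation regions of a network with $N$ units by $O(N^d)$. This limits the path rank on bounded domains, but gives no lower bound. Özkan and Hirsch (2026) use Kac–Rice formulas to find the leading term of the expected number of kinks for $d=1$, and of their surface measure for $d\ge2$. These quantities do not record which units share a path.

Several of our tools are borrowed. Testing polynomials in step functions by alternating sums around a vertex goes back to Varchenko and Gelfand (1987) for hyperplane arrangements. Lemma 1 adapts the transversality theory of Grigsby and Lindsey (2022) and Masden (2025). Lemma 2 is a form of the Gaussian process limit (see Hanin, 2023). The auxiliary region count in Lemma 5 combines a component bound of Warren (1968) with sign symmetrization, as used by Wendel (1962) and, for ReLU networks, by Hanin and Nica (2020).

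## 2 Wide Feedforward Nets

A network is a directed acyclic graph with $D$ inputs, a bias node of constant value $1$, a set $H$ of $N$ hidden units, and one linear output $f_w$. A hidden unit $v$ has pre-activation $z_v$, output $h_v=[z_v]_+$ and gate $g_v=\mathbf 1[z_v>0]$. For $S\subseteq H$ we write $z_S=(z_v)_{v\in S}$ and $g_S=\prod_{v\in S}g_v$.

A path $p$ runs from an input or the bias node to the output. If its hidden units form the set $S$, its feature $\phi_p$ is $g_S$ times the value of its first node. Thus $f_w=\sum_p\pi_p(w)\phi_p$, where $\pi_p$ is the product of the weights on $p$.

The data lie on a fixed connected, semialgebraic, real-analytic submanifold $M\subseteq\mathbb R^D$, without boundary and of dimension $d\ge1$. Examples are $\mathbb R^D$, open balls, spheres and tori. The data distribution $\mathcal D$ has a positive density on $M$ and finite second moments. The **path rank** is

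$$r=\operatorname{rank}\,\mathbb E_{x\sim\mathcal D}\big[\phi(x)\phi(x)^\top\big]=\dim\operatorname{span}_{L^2(\mathcal D)}\{\phi_p\}.$$

A *pattern* is a gate vector $g(x)\in\{0,1\}^H$ attained at some $x\in M$ where no $z_v$ vanishes. Let $\mathcal P$ be the set of patterns and $R=|\mathcal P|$. Let $\bar D$ be one plus the dimension of the affine hull of $M$. The functions that are affine on the region of each pattern, with no continuity required, form a space of dimension $\bar DR$. This space contains every path feature.

### Blocks and Chains

We group the hidden units into *blocks*, which are the vertices of a fixed directed acyclic graph. An edge $a\to b$ connects every unit of $a$ to every unit of $b$. Some blocks, including all sources, receive all the inputs. Some blocks, including all sinks, feed the output. Every unit has a bias. Block $a$ has $n_a$ units, and $n_a/N\to\lambda_a>0$ as $N\to\infty$.

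A *chain* is a set of distinct blocks lying on one directed path. It is *maximal* if no larger chain contains it. The depth $L$ is the largest size of a chain. In a *layered* network, each block is connected only to the layers immediately before and after it.

The *type* of $S\subseteq H$ is the multiset of the blocks of its units. We write $n_C$ for the number of sets of type $C$. For a chain, $n_C=\prod_{a\in C}n_a$.

The weights are independent centered Gaussians. Their variance is $2\sigma_{ab}^2/n_a$ from block $a$ to block $b$, $\sigma_{0b}^2$ from an input to block $b$, and $\beta_b^2$ for a bias in block $b$. These constants are fixed, positive for the connections present, and zero otherwise. The output weights have any positive variances.

### Two Models of a Hidden Unit

The first model is a random affine function. Put

$$A_b=\sigma_{0b}^2+\sum_a\sigma_{ab}^2A_a,\qquad B_b=\beta_b^2+\sum_a\sigma_{ab}^2B_a,\qquad \ell_b(x)=\sqrt{A_b}\,\langle\xi,x\rangle+\sqrt{B_b}\,\xi_0,\tag{1}$$

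with $(\xi,\xi_0)$ standard Gaussian. The second is the infinite-width limit, the centered Gaussian field $Z_b$ with covariance

$$K_b(x,y)=\beta_b^2+\sigma_{0b}^2\langle x,y\rangle+\sum_a2\sigma_{ab}^2\,\mathbb E\big([Z_a(x)]_+[Z_a(y)]_+\big).\tag{2}$$

Let $\mu_b$ be its law on $C(\mathbb R^D)$, with the topology of locally uniform convergence.

For a type $C$, let $\ell_C$ and $Z_C$ have one independent component for each element of $C$, and let $\mu_C$ be the law of $Z_C$. Define

$$\mathrm{vol}_C=\mathbb E\,\#\{x\in M:\ell_C(x)=0\}\quad(|C|=d),\qquad \mathrm{hit}_C=\mathbb P(Z_C\text{ has a zero on }M)\quad(|C|\le d).$$

The number of connected components of the intersection of $M$ with an affine subspace is bounded by a constant depending only on $M$. This follows from semialgebraic triviality (Bochnak et al., 1998, Section 9.3), and it makes $\mathrm{vol}_C$ finite. Both quantities are positive (Lemma 7).

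## 3 The Path Rank

Suppose that $d$ units on a path switch together at several points of $M$. If the path has room for another unit, we can vary that unit to tell these points apart, and so we expect each point to count. If it has no room, all that matters is whether such a point exists. Our main result confirms this picture (the proof is given in Section 4).

**Theorem 1.** *Let $m=\min(L,d)$. If some maximal chain has exactly $m$ blocks, assume that $M$ is compact. Then, with $o(1)$ tending to zero in probability,*

$$r=(1+o(1))\,\bar D\sum_{\substack{C\text{ a chain}\\|C|=m}}n_C\,\theta_C,\qquad \theta_C=\begin{cases}\mathrm{vol}_C&\text{if $C$ is not maximal,}\\ \mathrm{hit}_C&\text{if $C$ is maximal.}\end{cases}$$

A non-maximal chain of size $m$ exists only when $m=d<L$, so $\theta_C$ is always defined. The proof also gives, for every $M$ and every depth,

$$R=(1+o(1))\sum_{|C|=d}n_C\,\mathrm{vol}_C\tag{3}$$

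in probability, where the sum is over all types.

Table 1 lists three cases of the theorem, which we discuss next. Here $e_d$ is the elementary symmetric polynomial of degree $d$, and $\operatorname{Vol}$ is Riemannian volume.

| Data | Depth | Leading term of $r$ |
|---|---|---|
| $M=\mathbb R^d$ | $L>d$ | $(d+1)\,e_d(n_1,\dots,n_L)$ |
| $M$ in the unit sphere | $L>d$ | $\bar D\,\dfrac{2\operatorname{Vol}(M)}{\operatorname{Vol}(S^d)}\,e_d(\tau_1n_1,\dots,\tau_Ln_L)$ |
| $M$ compact | $L\le d$ | $\bar D\ \mathrm{hit}_{\{1,\dots,L\}}\ n_1\cdots n_L$ |

*Table 1: The path rank of layered networks, with $\tau_l=\sqrt{A_l/(A_l+B_l)}$.*

### 3.1 Unrestricted Inputs: A Birthday Law

On $M=\mathbb R^d$, generic $d$-tuples of hyperplanes meet exactly once, so $\mathrm{vol}_C=1$. Suppose that every maximal chain has more than $d$ blocks. Theorem 1 and (3) give

$$\frac{r}{(d+1)R}\ \longrightarrow\ \lim_{N\to\infty}\mathbb P(\text{$d$ uniformly chosen hidden units lie on a common path}).$$

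For $L$ layers of equal width the limit is

$$\Big(1-\frac1L\Big)\Big(1-\frac2L\Big)\cdots\Big(1-\frac{d-1}L\Big).$$

This is close to $0$ when $L\ll d^2$ and close to $1$ when $L\gg d^2$. So at a fixed number of units, depth leaves the leading number of regions unchanged, while it increases the part of the region-wise affine functions that the paths span. Adding skip connections does not change the limit. Dividing every layer equally between two parallel branches multiplies it by $2^{1-d}$.

As an example, three layers of width $n$ on the plane have about $3n^3$ paths and $\frac92n^2$ regions. The path rank is about $9n^2$, two thirds of the dimension available.

### 3.2 Normalized Data

If $M$ lies in the unit sphere, then

$$\mathrm{vol}_C=\frac{2\operatorname{Vol}(M)}{\operatorname{Vol}(S^d)}\prod_{a\in C}\tau_a\tag{4}$$

(see Appendix A). Hence the leading term of the path rank of a deep layered network depends on the data only through $d$, $\bar D$ and the volume of $M$.

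On compact $M$ we have $\mathrm{hit}_C<1$, because a large bias keeps a field positive. So for layered networks, the probability that all paths are independent tends to zero if $M$ is compact or $L>d$. In particular, the growth conjectured by Neyshabur et al. (2016) fails for $L>d$ when the input dimension is fixed and sets of weights are measured by Gaussian initialization. We do not address the existence part of their conjecture.

## 4 Understanding Dependencies among Paths

The goal of this section is to prove Theorem 1. The lemmas are proved in the appendices.

### 4.1 Mixed Differences

For $s\in\{0,1\}^H$, let $z^s_v$ be the affine function computed at $v$ when every $h_u$ is replaced by $s_uz_u$. Call the weights *generic* if $0$ is a regular value of $z_T^s|_M$ for every $s$ and every nonempty $T\subseteq H$.

**Lemma 1.** *The weights are almost surely generic. For generic weights, no $z_v$ vanishes outside a null subset of $M$. Moreover, let $x\in M$ and $T=\{v:z_v(x)=0\}$. Every $s$ that agrees with $g(x)$ outside $T$ is a pattern, and is attained arbitrarily near $x$.*

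In particular, $r$ also equals the dimension of the span of the vectors $\phi(x)$, $x\in M$.

We regard each $g_T$ as an element of $\mathbb R^{\mathcal P}$. Let $V$ be spanned by the $g_T$ whose type is a chain, and $V_{\max}$ by those whose type is a maximal chain. Since $M$ is connected and analytic, an affine function that vanishes on a nonempty open subset of $M$ vanishes on all of $M$. Multiplication therefore embeds $\mathbb R^{\mathcal P}\otimes\mathrm{Aff}(M)$ in $L^2(\mathcal D)$, where $\mathrm{Aff}(M)$ is the $\bar D$-dimensional space of affine functions on $M$.

A maximal chain runs from a source to a sink, so a path through it may start at any input or at the bias node. Hence

$$\bar D\dim V_{\max}\le r\le\bar D\dim V.\tag{5}$$

For a zero $x\in M$ of $z_S$, Lemma 1 lets us define a linear functional on $\mathbb R^{\mathcal P}$ by

$$\partial_{S,x}\psi=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,\psi\big(g(x)+\mathbf 1_U\big).$$

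It takes one difference in each gate of $S$, so

$$\partial_{S,x}\,g_T=\mathbf 1[S\subseteq T]\ g_{T\setminus S}(x).\tag{6}$$

### 4.2 Probe Units

Let $\mu_a^N=\frac1{n_a}\sum_{v\in a}\delta_{z_v}$ be the empirical law of the pre-activations in block $a$.

**Lemma 2.** *For every block, $\mu_a^N\to\mu_a$ weakly, in probability.*

Call a deterministic sequence of generic networks *typical* if $\mu_a^N\to\mu_a$ for all $a$. By Lemma 2, every subsequence of our random networks has a further subsequence that is almost surely typical. Asymptotic bounds for typical sequences therefore hold in probability.

We now set aside a bounded set $Q$ of units, the *probes*. For each type $C$ of size $d$, fix any nonempty set of blocks $C^+$. For $S$ of type $C$ and disjoint from $Q$, define the matrix

$$\Gamma_S=\big(g_U(x)\big)_{x,U}.$$

Its rows are the zeros $x\in M$ of $z_S$, and its columns are the sets $U\subseteq Q$ of type $C^+$.

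If $S$ and $S'$ have equal size and avoid $Q$, and $U\subseteq Q$, then (6) gives

$$\partial_{S,x}\,g_{S'\cup U}=\mathbf 1[S=S']\ g_U(x).\tag{7}$$

So the matrix with rows $(S,x)$ and columns $(S',U)$ is block diagonal, with the matrices $\Gamma_S$ on its diagonal. A bounded number of probes is enough to make their total rank large.

**Lemma 3.** *For a typical sequence and $\varepsilon>0$, there are probe sets $Q$ of bounded size such that, for all large $N$ and every type $C$ of size $d$,*

$$\sum_{\substack{S\text{ of type }C\\S\cap Q=\emptyset}}\operatorname{rank}\Gamma_S\ \ge\ (\mathrm{vol}_C-\varepsilon)\,n_C.$$

Paths through a maximal chain of at most $d$ blocks have no room for probes, and we count them separately.

**Lemma 4.** *Let $M$ be compact and let $C$ be a chain with $1\le|C|\le d$. Along a typical sequence, both of the following equal $(\mathrm{hit}_C+o(1))\,n_C$:*

1. *the number of sets $S$ of type $C$ for which $z_S$ has a zero on $M$;*
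2. *the dimension of the span of the $g_S$ with $S$ of type $C$.*

### 4.3 Counting Dimensions

Probes give only lower bounds on ranks. To get an upper bound, we apply them to the functionals that *annihilate* the path features, and subtract from the dimension $R$ of the whole space. This needs a sharp bound on $R$.

**Lemma 5.** $\ \mathbb ER\le\sum_{|C|=d}n_C\,\mathrm{vol}_C+o(N^d)$.

*Proof of Theorem 1 and of (3).* Let $\mathcal T$ be the set of types of size $d$. Let $\mathcal N\subseteq\mathcal T$ consist of the non-maximal chains, and let $\mathcal M$ be the set of maximal chains of size $m$. Write

$$\mathrm{vol}(\mathcal F)=\sum_{C\in\mathcal F}n_C\,\mathrm{vol}_C\quad(\mathcal F\subseteq\mathcal T),\qquad \mathrm{hit}(\mathcal M)=\sum_{C\in\mathcal M}n_C\,\mathrm{hit}_C.$$

All error terms below are in probability.

*Step 1: the whole space.* By (7) and Lemma 3, for every $\mathcal F\subseteq\mathcal T$,

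$$\dim\operatorname{span}\{\partial_{S,x}:\text{the type of $S$ is in }\mathcal F\}\ \ge\ \mathrm{vol}(\mathcal F)-o(N^d).\tag{8}$$

Put $X=R/N^d$ and $c=\lim\mathrm{vol}(\mathcal T)/N^d$. Taking $\mathcal F=\mathcal T$ shows that $(c-X)_+\to0$ in probability. It is bounded, so it also tends to zero in mean. By Lemma 5,

$$\mathbb E(X-c)_+=\mathbb EX-c+\mathbb E(c-X)_+\to0.$$

This proves (3).

*Step 2: the lower bound.* For $C\in\mathcal N$, choose $C^+$ disjoint from $C$ so that $C\cup C^+$ is a maximal chain. Take the rows and columns of (7) for these types. For each $S$ that has type in $\mathcal M$, avoids $Q$ and has a zero $x$, add one row $(S,x)$ and one column $(S,\emptyset)$.

All the sets $S$ involved have size $m$, so the matrix remains block diagonal. Every column comes from an element of $V_{\max}$. Only $O(N^{m-1})$ sets of size $m$ meet $Q$. Lemmas 3 and 4 therefore give

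$$\dim V_{\max}\ge\mathrm{vol}(\mathcal N)+\mathrm{hit}(\mathcal M)-o(N^m).$$

*Step 3: the upper bound.* Write $V=V'+V''$, where $V'$ is spanned by the generators with type in $\mathcal M$ and $V''$ by the other generators. Lemma 4 gives $\dim V'\le\mathrm{hit}(\mathcal M)+o(N^m)$. If $L\le d$, then $V''$ has only $O(N^{m-1})$ generators.

Suppose that $L>d$. Let $g_T$ be a generator of $V''$, and let $\partial_{S,x}g_T\ne0$ with $|S|=d$. By (6), $S\subseteq T$, so the type of $S$ is a chain. This chain is not maximal, since otherwise $T=S$ would have type in $\mathcal M$. Hence every functional with type in $\mathcal T\setminus\mathcal N$ annihilates $V''$. By (8) and (3),

$$\dim V''\le R-\mathrm{vol}(\mathcal T\setminus\mathcal N)+o(N^d)=\mathrm{vol}(\mathcal N)+o(N^d).$$

In both cases the upper bound on $\dim V$ matches Step 2. The common leading term has order $N^m$, and (5) completes the proof. ∎

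## 5 Higher-Order Degrees of Freedom

For almost every input, the gates are locally constant in $w$, so near $w$ the output is a multilinear polynomial in the weights. Let $\mathrm{dof}_k$ be the dimension of the span, in $L^2(\mathcal D)$, of its partial derivatives of orders $1,\dots,k$. Then $\mathrm{dof}_1$ is the distribution-dependent degrees of freedom of Neyshabur et al. (2016), for the squared distance.

Every derivative is a combination of path features. Conversely, differentiating once in each edge of $p$ gives exactly $\phi_p$. Thus

$$\mathrm{dof}_1\le\mathrm{dof}_2\le\dots\le\mathrm{dof}_{L+1}=r.$$

Mixed differences determine the order of every term in this sequence (the proof is given in Appendix B).

**Theorem 2.** *Consider layered networks, any $M$ as in Section 2, and a fixed $k\ge1$. There are constants $c,c'>0$ such that, with probability tending to one,*

$$c\,N^{\min(2k,L,d)}\le\mathrm{dof}_k\le c'\,N^{\min(2k,L,d)}.$$

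So on $d$-dimensional data, at any fixed depth, the Taylor expansion of order $\lceil d/2\rceil$ already has a constant fraction of the degrees of freedom of all orders combined.

## 6 Conclusion and Future Work

We found the leading term of the rank of the path covariance matrix of a wide random network. It is a weighted count of the sets of $\min(L,d)$ units that lie on a common path.

Our results hold at initialization, with the depth and the data fixed, and they give no rate of convergence. For non-compact data and layered networks with $L\le d$, we obtain only the order of growth. It would be interesting to find the constants in Theorem 2, and to learn how training changes the birthday fraction.

## A The Infinite-Width Limit

All inductions over blocks follow a topological order.

**Lemma 6.** *The field $Z_b$ has a $C^1$ version whose gradient is locally $\gamma$-Hölder for every $\gamma<1/2$. At each $x$, the pair $(Z_b(x),\nabla Z_b(x))$ has the law of $(\ell_b(x),\nabla\ell_b(x))$. For fixed $x\neq y$, almost surely $Z_b(x)\ne Z_b(y)$.*

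*Proof.* We add to the induction hypothesis that $\nabla Z_b$ is locally $\gamma$-Hölder in $L^2$, for every $\gamma<1/2$. By (2), $Z_b$ is an isonormal Gaussian process evaluated at the Hilbert-space-valued map

$$\Phi_b(x)=\Big(\beta_b,\ \sigma_{0b}x,\ \big(\sqrt2\,\sigma_{ab}[Z_a(x)]_+\big)_a\Big).$$

The probability that $Z_a(x)$ and $Z_a(y)$ have different signs is their angle in $L^2$ divided by $\pi$. This is $O(|x-y|)$, because $Z_a$ is Lipschitz in $L^2$ and has variance at least $\beta_a^2$. Hölder's inequality and the Gaussian moments of $\nabla Z_a$ then show that $\mathbf 1[Z_a>0]\nabla Z_a$ is locally $\gamma$-Hölder in $L^2$ for every $\gamma<1/2$.

Integrating along segments identifies this function as the derivative of $[Z_a]_+$. So $\Phi_b$ is locally $C^{1,\gamma}$. Kolmogorov's criterion, applied to the Gaussian field associated with $\nabla\Phi_b$, gives the required version of $Z_b$.

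Let $J=(Z_a(x),\nabla Z_a(x))$. Since $J$ is symmetric,

$$2\,\mathbb E\big(\mathbf 1[Z_a(x)>0]\,JJ^\top\big)=\mathbb E\,JJ^\top.$$

The joint covariance of value and gradient therefore follows the linear recursion (1). This proves the second claim.

The identity $z=[z]_+-[-z]_+$ and symmetry give

$$\|Z_a(x)-Z_a(y)\|_2\le2\,\big\|[Z_a(x)]_+-[Z_a(y)]_+\big\|_2.$$

So increments of positive variance propagate from the source blocks to all blocks. This proves the last claim. ∎

*Proof of Lemma 2.* Given the earlier blocks, the functions $z_v$, $v\in b$, are independent centered Gaussian fields with covariance

$$\hat K_b(x,y)=\beta_b^2+\sigma_{0b}^2\langle x,y\rangle+\sum_a\frac{2\sigma_{ab}^2}{n_a}\sum_{u\in a}h_u(x)h_u(y).$$

By induction and Minkowski's inequality, for every $q\ge2$ and uniformly in $N$,

$$\|z_v(0)\|_q\le c_q,\qquad\|z_v(x)-z_v(y)\|_q\le c_q|x-y|.$$

The laws of the $z_v$ are thus tight, by Kolmogorov's criterion. Induction and the conditional Chebyshev inequality give $\hat K_b(x,y)\to K_b(x,y)$ in probability. So any two distinct units of $b$ converge jointly in law to $\mu_b\otimes\mu_b$.

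By exchangeability, $\int\varphi\,d\mu_b^N\to\int\varphi\,d\mu_b$ in $L^2$ for each bounded continuous $\varphi$. Applying this to a countable convergence-determining family proves the lemma. ∎

A zero of a $C^1$ map on a manifold is *regular* if the differential there is onto. By Brouwer's theorem, regular zeros persist: every continuous map that is uniformly close enough has a zero nearby.

**Lemma 7.** *Let $C$ be a type of size $j$, with $1\le j\le d$.*

*(a) If $j=d$, the expected number of regular zeros of $Z_C|_M$ is $\mathrm{vol}_C$, and this is positive.*

*(b) There are a compact set $M_0\subseteq M$ and an open set of maps, of positive $\mu_C$-measure, all of which have a zero in $M_0$.*

*(c) If $M$ is compact, the closed set $\mathcal Z$ of maps with a zero on $M$ satisfies $\mu_C(\partial\mathcal Z)=0$.*

*Proof.* Separate the biases by writing $Z_C=Y-\omega$. Here $\omega\in\mathbb R^j$ is independent of $Y$ and has a positive density $\varrho$. Let $Y'$ be the differential of $Y|_M$. By Lemma 6, its rows at any point are independent nondegenerate Gaussian vectors.

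(a) By the area formula, the expected number of regular zeros is

$$\int_M\mathbb E\big[\,|\det Y'(x)|\ \varrho(Y(x))\big]\,dx>0.\tag{9}$$

Since $B_a\ge\beta_a^2$, we can split the same $\omega$ off $\ell_C$. By Lemma 6, the resulting integrand is the same. By Sard's theorem, all zeros of $\ell_C|_M$ are almost surely regular. So (9) equals $\mathrm{vol}_C$.

(b) Let $M_0$ be a smooth closed $j$-dimensional disc in $M$. Almost surely, $Y|_{M_0}$ is a local diffeomorphism at the center. So with positive probability, $Z_C|_{M_0}$ has a regular zero in the interior of the disc. Such a zero persists.

(c) Call a value $u$ *robust* if every continuous map close enough to $Y$ attains $u$ on $M$. Since $\omega$ has a density, it suffices to show that, almost surely, Lebesgue-almost every value in $Y(M)$ is robust. The field is not smooth enough for Sard's theorem, so we argue according to the rank of $Y'$.

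*Rank at least $j-1$.* Near such a point, after permuting the components, there are $C^1$ coordinates $(t,\eta)$ in which

$$Y(t,\eta)=(t,y(t,\eta)).$$

Here $t$ and $\eta$ range over open balls in $\mathbb R^{j-1}$ and $\mathbb R^{d-j+1}$.

Suppose that $y(t,\eta_-)<u_j<y(t,\eta_+)$. Consider the product of a small cube around $t$ with the segment $[\eta_-,\eta_+]$. Each component of $Y-(t,u_j)$ has strictly opposite signs on one pair of opposite faces of this box. By the Poincaré–Miranda theorem, $(t,u_j)$ is robust.

The other values attained in this chart lie on the graphs of the Borel functions $\inf_\eta y$ and $\sup_\eta y$, which are null sets. Countably many charts cover all points of rank at least $j-1$.

*Rank at most $j-2$.* We show that these points almost surely have a null image. Work on a closed cube in a smooth chart. Restrict to the event that the $C^{1,\gamma}$ norm of $Y$ on the cube is at most $\kappa$. Divide the cube into $O(\delta^{-d})$ subcubes of side $\delta$.

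The $j\times d$ matrices of rank at most $j-2$ form an algebraic set of codimension $c=2(d-j+2)$. Inside a fixed ball, the $\epsilon$-neighborhood of an algebraic set of codimension $c$ has volume $O(\epsilon^c)$ (Wongkew, 1993).

If a subcube contains a point of rank at most $j-2$, then $Y'$ at its center is within $O(\delta^\gamma)$ of that set. Since $Y'$ has a uniformly bounded density, this has probability $O(\delta^{\gamma c})$. The image of a subcube has volume $O(\delta^j)$. So the expected volume of the image of the low-rank points, on our event, is

$$O\big(\delta^{\,j-d+2\gamma(d-j+2)}\big).$$

The exponent tends to $2$ as $\gamma\uparrow1/2$. Fix $\gamma$ making it positive and let $\delta\to0$. Then let $\kappa\to\infty$ and take a countable union of cubes. ∎

*Proof of (4).* On the unit sphere, tangent vectors at $x$ are orthogonal to $x$. So $Y'(x)$ is independent of $Y(x)$. The integrand in (9) is therefore

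$$\mathbb E|\det G|\ \prod_{a\in C}\sqrt{\frac{A_a}{2\pi(A_a+B_a)}},$$

where $G$ is a standard Gaussian $d\times d$ matrix. The variable $|\det G|$ is a product of independent variables $\chi_1,\dots,\chi_d$, which gives $(2\pi)^{-d/2}\,\mathbb E|\det G|=2/\operatorname{Vol}(S^d)$. ∎

## B Proofs

*Proof of Lemma 1.* Fix $s$ and $T$, and condition on all weights except the biases $b_T$ of the units in $T$. Then $z_T^s=y+Wb_T$, where $y$ is a fixed affine map and $W$ is a fixed unitriangular matrix. The vector $Wb_T$ has a density, so Sard's theorem shows that $0$ is almost surely a regular value on $M$. There are finitely many pairs $(s,T)$.

We have $z_v(x)=z_v^{g(x)}(x)$. So for generic weights, the zeros of $z_v$ lie in finitely many hypersurfaces of $M$, and form a null set.

Now fix $x$, and put $T=\{v:z_v(x)=0\}$ and $s=g(x)$. Near $x$, the gates outside $T$ are constant. Unrolling the network there gives constants $c_{uv}$ such that

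$$z_v=z_v^s+\sum_{u\in T\text{ before }v}c_{uv}[z_u]_+\qquad(v\in T).$$

This system is triangular. It expresses $z_T$ as $\Psi\circ z_T^s$, where $\Psi$ is a homeomorphism of $\mathbb R^T$ fixing $0$. The map $z_T^s|_M$ is a submersion at $x$. Hence $z_T$ maps every neighborhood of $x$ onto a neighborhood of $0$, and takes every strict sign vector there. ∎

*Proof of Lemma 3.* For each block $a$, fix a dense sequence $\zeta_{a,1},\zeta_{a,2},\dots$ in the support of $\mu_a$. Fix a type $C$ and an integer $J$.

To a $C^1$ map $F:\mathbb R^D\to\mathbb R^d$ we associate a matrix. Its rows are the regular zeros $x$ of $F|_M$, its columns are the tuples $(j_a)\in\{1,\dots,J\}^{C^+}$, and its entries are

$$\prod_{a\in C^+}\mathbf 1[\zeta_{a,j_a}(x)>0].$$

Let $\rho_J(F)$ be the largest order of a nonsingular square submatrix in which none of the values $\zeta_{a,j_a}(x)$ is zero. This function is nondecreasing in $J$. It is lower semicontinuous in the $C^1$ topology, hence measurable.

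We claim that $\rho_J(F)$ increases to the number of regular zeros. Let $x_1,\dots,x_k$ be distinct regular zeros, and pick $a_0\in C^+$. By Lemma 6, some $\zeta$ in the support of $\mu_{a_0}$ takes distinct values at these points, say $\zeta(x_1)>\dots>\zeta(x_k)$.

Each support is invariant under adding constants, because the field contains an independent Gaussian bias. So for each $i$, some $\zeta_{a_0,j}$ is positive at $x_1,\dots,x_i$ and negative at the other points. For every other $a\in C^+$, some $\zeta_{a,j}$ is positive at all $k$ points. These choices give a triangular submatrix with unit diagonal, which proves the claim.

By monotone convergence and Lemma 7(a), we can fix $J$ such that

$$\mathbb E\rho_J(Z_C)>\mathrm{vol}_C-\varepsilon\quad\text{for every }C.$$

Since $\mu_a^N\to\mu_a$, every neighborhood of $\zeta_{a,j}$ eventually contains the pre-activation of a unit of $a$. For $j\le J$, choose units $q_{a,j}$, depending on $N$, with $z_{q_{a,j}}\to\zeta_{a,j}$. These units form $Q$.

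With $Q$ chosen, $\operatorname{rank}\Gamma_S$ depends only on $N$ and the map $z_S$. Denote it by $k_N(z_S)$. Suppose that such maps $F_N$ converge locally uniformly to a $C^1$ map $F$. The regular zeros in a submatrix attaining $\rho_J(F)$ are limits of zeros of $F_N$, and the strict signs of the probes at these points are eventually preserved. Hence

$$\liminf_N k_N(F_N)\ge\rho_J(F).$$

Finally, draw $S$ uniformly among the sets of type $C$ that avoid $Q$, and order its units randomly within each block. The law of $z_S$ is within $O(1/N)$ of $\bigotimes_{a\in C}\mu_a^N$ in total variation, so it converges to $\mu_C$. Skorokhod's representation and Fatou's lemma give

$$\liminf_N\mathbb E_S\operatorname{rank}\Gamma_S\ge\mathbb E\rho_J(Z_C).$$

There are $(1-o(1))n_C$ such sets $S$, and the lemma follows. ∎

*Proof of Lemma 4.* For a uniformly chosen $S$ of type $C$, the law of $z_S$ converges to $\mu_C$. The first count follows from Lemma 7(c) and the portmanteau theorem. By (6), the functions $g_S$ for the sets it counts are linearly independent. It remains to bound the dimension from above.

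Let $M_1,\dots,M_k$ be the nonempty intersections of $M$ with the closed dyadic cubes of side $\delta$. Let $\mathcal O_\delta$ be the set of maps $F$ such that, on each $M_i$, some component of $F$ is everywhere positive or everywhere negative. This set is open. By compactness and uniform continuity, it increases to the complement of $\mathcal Z$ as $\delta\downarrow0$.

Choose a measurable partition of $M$ into sets $M_i'\subseteq M_i$. If $z_S\in\mathcal O_\delta$, then on each $M_i'$ one factor of $g_S$ is constant. So, as a function on $M$, $g_S$ lies in the span of the functions $\mathbf 1_{M_i'}\,g_T$ with $|T|=|C|-1$. For fixed $\delta$, this span has dimension $O(N^{|C|-1})=o(n_C)$.

By the portmanteau theorem, at most $(1-\mu_C(\mathcal O_\delta)+o(1))\,n_C$ sets $S$ remain. Letting $\delta\downarrow0$ gives the upper bound. ∎

*Proof of Lemma 5.* By induction along the network, $s$ is a pattern exactly when some $x\in M$ satisfies $(2s_v-1)z_v^s(x)>0$ for all $v$.

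For $\epsilon\in\{\pm1\}^H$, multiply the weight of each edge $u\to v$ by $\epsilon_u\epsilon_v$, with $\epsilon=1$ outside $H$. This is a node-wise rescaling by signs. It preserves the law of the weights and replaces $z_v^s$ by $\epsilon_vz_v^s$. So all $2^N$ strict sign vectors are equally likely to be attained by the affine map $z_H^s$ on $M$. If $R^s$ is the number attained, then

$$\mathbb ER=\sum_s\mathbb P(s\in\mathcal P)=2^{-N}\sum_s\mathbb ER^s.\tag{10}$$

Write $b_0$ for the number of connected components. For generic weights,

$$R^s\le b_0\Big(M\setminus\bigcup_v\{z_v^s=0\}\Big)\le\sum_{|S|\le d}b_0\big(M\cap\{z_S^s=0\}\big).$$

The second inequality is Warren's, and follows by induction on the number of hypersurfaces. Indeed, deleting a closed hypersurface with $k$ components from a manifold creates at most $k$ new components. One applies this to the last hypersurface, and uses the induction hypothesis both on $M$ and on that hypersurface.

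Each summand is bounded by a constant depending only on $M$. So the sets with $|S|<d$ contribute $O(N^{d-1})$.

As in (10), take $s$ uniform and independent of the weights. Let $c_v\in\mathbb R^{D+1}$ be the coefficient vector of $z_v^s$. Given the earlier blocks and their coordinates of $s$, the vectors $c_v$, $v\in b$, are independent centered Gaussians with covariance

$$\hat\Sigma_b=\operatorname{diag}(\sigma_{0b}^2I_D,\beta_b^2)+\sum_a\frac{2\sigma_{ab}^2}{n_a}\sum_{u\in a}s_u\,c_uc_u^\top.$$

The bits $s_u$ of a block are independent of its vectors $c_u$. By induction and the conditional Chebyshev inequality, $\hat\Sigma_b\to\operatorname{diag}(A_bI_D,B_b)$ in probability. The limit is nonsingular, so the conditional Gaussian laws converge in total variation, in probability.

Now let $S$ have type $C$ and size $d$. Revealing its units in topological order shows that the law of $z_S^s$ converges in total variation to that of $\ell_C$. Since the number of components is bounded,

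$$\mathbb E\,b_0\big(M\cap\{z_S^s=0\}\big)\to\mathrm{vol}_C.$$

The left side depends on $S$ only through its type. Summing over $S$ proves the lemma. ∎

*Proof of Theorem 2.* There are $O(N^{2k})$ derivatives of order at most $k$, and there are $O(N^L)$ paths. Also $\mathrm{dof}_k\le\bar DR$, which is $O(N^d)$ with probability tending to one, by (3). This gives the upper bound.

Put $j=\min(2k,L,d)$. Let $S=\{u_1,\dots,u_j\}$, with $u_l$ in layer $l$. On the path

$$\text{bias}\to u_1\to\dots\to u_j,$$

select the last edge and every second edge before it. These $\lceil j/2\rceil\le k$ edges touch every unit of $S$. Differentiating $f_w$ once in each of them gives

$$\psi_S=c_S\,a_S\,g_S\,\delta_S.$$

Here $c_S$ is a product of weights. The affine function $a_S$ is $z_{u_1}$ for even $j$, and is $1$ for odd $j$. Almost surely both factors are nonzero. The last factor $\delta_S=\partial f_w/\partial h_{u_j}$ is a polynomial in the later weights and the gates of layers after $j$.

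For a fixed gate vector with an active unit in each later layer, $\delta_S$ is a nonzero polynomial in the weights. So almost surely it is nonzero for all such gate vectors at once.

Let $S'$ have the same type as $S$, and let $x$ be a zero of $z_{S'}$. Apply $\partial_{S',x}$ to the first factor of $\mathbb R^{\mathcal P}\otimes\mathrm{Aff}(M)$. By (6),

$$\partial_{S',x}\,\psi_S=\mathbf 1[S=S']\ c_S\,\delta_S(x)\,a_S.$$

Hence the $\psi_S$ are linearly independent as $S$ ranges over the sets having a zero at which every later layer has an active unit.

By Lemmas 2 and 7(b), with probability tending to one, at least $cN^j$ sets $S$ have a zero in a fixed compact set $M_0$. For each layer $l$, the functions that are positive on $M_0$ form an open set of positive $\mu_l$-measure. So, with probability tending to one, every layer has a unit that is active throughout $M_0$. This gives $\mathrm{dof}_k\ge cN^j$. ∎
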